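# Global Tracking Controls for a Quadrotor UAV on an Unmeasured Multi-Link Tether

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies trajectory tracking for a quadrotor unmanned aerial vehicle anchored by a chain of any number of uniform rigid links. The model includes the attitude dynamics and is known exactly. Only the position and attitude of the quadrotor are measured, and the actuator limits need only leave some room around a positive thrust with zero moment. For any bounded feasible motion whose input keeps a margin from these limits, we show that a switching controller with exact measurements reaches the motion in finite time from every initial state. Exponential stability at every rate, on every bounded set of initial states, is achievable if and only if the motion satisfies two observability conditions. These hold for all such motions of a single link and for nearly taut hanging equilibria with any number of links. The maneuvers used by the controller are proved to exist, but they are not given in closed form.

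## I. Introduction

A tether can carry power and data to a quadrotor unmanned aerial vehicle (UAV) for as long as a mission lasts. It also adds many lightly damped degrees of freedom. These have no actuators of their own, and they are difficult to measure in flight.

Most stability results therefore treat the tether as one straight segment. In the plane, Nicotra, Naldi and Garone [1] keep the cable taut with a reference governor, and Tognon and Franchi [2] obtain almost globally convergent tracking controllers and an observer based on inertial sensors. A spatial taut-cable design is given in [3].

Lee [4] introduced the model used here, in which the tether is a chain of $n$ uniform rods. For $n=1$, he proved local exponential tracking when the attitude loop is sufficiently fast [4, Proposition 2]. For $n>1$, he treated the vertical equilibrium by a feedback-linearizing stage followed by a local linear stage, both of which measure every link. The first stage assumes that the thrust can produce any acceleration of the quadrotor unless the tether is fully extended [4, Assumption 1]. This fails when the tether is folded along a line, since a thrust along that line produces no acceleration. Other designs for deformable cables feed back the cable state and use linearization [5], [6] or predictive control [7]. We know of no tracking guarantee for the model of [4] with $n>1$ that covers every initial state, even when all links are measured.

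This paper provides such a guarantee without measuring the links. The controller alternates between probing and steering. This architecture is known from output feedback stabilization [8]–[11], where controllability and observability properties are hypotheses. The main task here is to establish those properties for the tethered quadrotor, for all masses and lengths and under arbitrarily tight actuator limits. The key step is a change of input that splits an $n$-link tether into an $(n-1)$-link tether and a spherical pendulum, driven by a common force. We combine it with four classical ideas: controllability from recurrence [12], [13], the return method [14], duality for Hamiltonian systems [15], and universal inputs [16].

The contributions, for the model of [4] with known parameters, are:

1. exact controllability and observability on the entire state space;
2. finite-time tracking from every initial state of any bounded feasible motion with an actuator margin, using exact measurements of the quadrotor only;
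3. a necessary and sufficient condition for this tracking to be exponentially stable at every rate, verified for the two problems considered in [4].

No time-scale separation is needed. The price is that the controller is not an explicit formula like those of [4], and its settling time is not estimated numerically. Robustness is proved only locally. As in [4], the model ignores ground contact and collisions, and it allows links to be compressed.

## II. Dynamics of a Tethered Quadrotor UAV

Place the origin at the anchor, and let $e_3$ point along gravity, whose magnitude is $g>0$. The $i$-th link from the anchor has mass $m_i>0$, length $l_i>0$ and direction $q_i\in\mathsf S^2$. The quadrotor has mass $m>0$, inertia $J$, attitude $R\in\mathsf{SO}(3)$, body angular velocity $\Omega$ and position $x=\sum_i l_iq_i$. Its input $v=(f,M)\in\mathbb R^4$ consists of the thrust magnitude and the moment. We write $L=\sum_il_i$ and $\hat ab=a\times b$.

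### A. Euler–Lagrange equations

Define
$$
\mu_i=m+\frac{m_i}{2}+\sum_{k>i}m_k,\qquad c_i=\frac{m_il_i}{6},\qquad M_{ij}=\mu_{\max(i,j)}l_il_j-\delta_{ij}c_il_i .
$$
The matrix $(M_{ij})$ is the positive-definite inertia matrix of [4]. The equations of motion derived there are equivalent to
$$
\sum_{j=1}^nM_{ij}\ddot q_j=l_i\,(u+\mu_ige_3-\tau_iq_i),\tag{1}
$$
$$
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M,\qquad u=-fRe_3,\tag{2}
$$
where $\tau_i$ is the multiplier of the constraint $\|q_i\|=1$.

Following [4], the *simplified dynamic model* is (1) with an arbitrary force $u$. Its state is $\zeta=(q,\dot q)\in\mathsf X=\mathsf T(\mathsf S^2)^n$. The *full dynamic model* is (1)–(2), with state $z=(\zeta,R,\Omega)\in\mathsf Z$ and output $y=(x,R)$. Distances are Euclidean, and inputs are bounded and measurable.

Both models are real analytic and affine in the input. Under a bounded input, the square root of the kinetic energy changes at a bounded rate. Hence solutions exist for all times, and bounded sets remain bounded over bounded intervals. We use the standard facts that solutions and their linearizations depend continuously on the input in the $L^1$ norm, and analytically on the initial state and on parameters that enter the input linearly.

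**Lemma 1.** Let $w=u+\mu_n(ge_3-\ddot x)$. Then (1) holds if and only if
$$
c_n\ddot q_n=\tau_nq_n-w\tag{3}
$$
and $q_1,\dots,q_{n-1}$ satisfy the *reduced model*, namely (1) for $n-1$ links with $m$ replaced by $m_n/2$ and $u$ replaced by $w$. On a finite interval, every input $w$ is produced by some input $u$.

*Proof.* See Appendix A.

### B. Linearization

A variation $\xi_i=\delta q_i$ along a solution of (1) satisfies
$$
\sum_{j}M_{ij}\ddot\xi_j=l_i\,(\delta u-\tau_i\xi_i-\delta\tau_i\,q_i),\qquad q_i\cdot\xi_i=0.\tag{4}
$$
Let $\xi_x=\sum_il_i\xi_i$, and let $\|\xi\|_t$ be the norm of $(\xi(t),\dot\xi(t))$. The variation is *free* if $\delta u=0$. It is *hidden* on an interval if it is free and $\xi_x=0$ there. A solution is *nonsingular* on an interval if its only hidden variation is zero.

Let $u$ be constant, and suppose that $a_i=u+\mu_ige_3\neq0$ for all $i$. Then $q_i=a_i/\|a_i\|$ is an equilibrium with $\tau_i=\|a_i\|$. We call it a *hanging equilibrium*. The vertical equilibrium of [4] is the case $u=-(m+\sum_im_i)ge_3$.

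**Lemma 2.**

(i) The form $\varpi(\xi,\xi')=\sum_{i,j}M_{ij}(\xi_i\cdot\dot\xi'_j-\dot\xi_i\cdot\xi'_j)$ is nondegenerate on each tangent space of $\mathsf X$. If $\xi$ is free and $\xi'$ solves (4) with input $\delta u$, then
$$
\frac{d}{dt}\varpi(\xi,\xi')=\xi_x\cdot\delta u.\tag{5}
$$
Along a nonsingular solution, the linear map from $\delta u$ to the terminal variation, with zero initial variation, is onto.

(ii) At a hanging equilibrium, every free variation is a sum of sinusoids with frequencies in a fixed finite subset of $(0,\infty)$. The equilibrium is nonsingular on every interval of positive length. This also holds when $g=0$.

*Proof.* See Appendix A.

## III. Steering and Probing for Flexible Tether

### A. Problem Formulation

The input is restricted to a compact set $U\subset[0,\infty)\times\mathbb R^3$ whose interior contains a point $(f_0,0)$. For instance, $U$ may be an arbitrarily small ball around such a point.

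A *desired motion* is a bounded solution $(z_d,v_d)$ of the full model on $[0,\infty)$ such that, for some $r>0$, the closed ball of radius $r$ around $v_d(t)$ lies in $U$ for all $t$. In particular, $f_d\ge r$. The tracking error is $e_z(t)=\|z(t)-z_d(t)\|$. The objective is to drive it to zero with a deterministic causal controller that reads only $y$.

Two properties of the desired motion determine what is achievable.

* It is *regular* if there are $T,c_0>0$ such that every free variation along it satisfies
$$
\int_t^{t+T}\|\xi_x\|^2\,ds\ge c_0\|\xi\|_t^2\qquad\text{for all }t\ge0.\tag{6}
$$
* A *twin* on an interval is a solution $z\ne z_d$ with input $v_d$ and output $y_d$ on that interval. The desired motion is *identifiable* if, for each $\rho>0$, there is $T_\rho$ such that for no $t\geq0$ is there a twin on $[t,t+T_\rho]$ with $e_z(t)\le\rho$.

Regularity says that every small vibration of the tether moves the quadrotor. Identifiability says that no other motion can imitate the desired one for arbitrarily long.

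### B. Simplified Dynamic Model

**Proposition 1.** Let $n\ge1$, $u_0\in\mathbb R^3$ and $\alpha>0$. Any state of the simplified model can be steered to any other, in some time $t_f$, by a force $u=u_0+p$. Here $p$ is smooth, has compact support in $(0,t_f)$, and satisfies $\|p\|_{C^2}<\alpha$.

*Proof.* See Appendix B.

Gravity is essential here. If $g=0$, $n=2$ and $(m_1/3+m_2/2)l_1=c_2$, Lemma 1 shows that the set $\{q_2=-q_1,\ \dot q_2=-\dot q_1\}$ is invariant under every force.

### C. Full Dynamic Model

Since $p$ is small together with two derivatives, the force of Proposition 1 can be generated with small moments. This leads to the following maneuvers.

**Proposition 2.** Consider the full model with any $n\ge1$.

(i) *Local steering.* For a regular desired motion there are $\delta_0,C>0$ with the following property. For every $t\ge0$, each state $z$ with $\|z-z_d(t)\|\le\delta_0$ is steered to $z_d(t+T)$ over $[t,t+T]$ by an input with $\|v-v_d\|_\infty\le C\|z-z_d(t)\|\le r$.

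(ii) *Global steering.* For each compact $K\subset\mathsf Z$ there is $T_K$ such that any state in $K$ can be steered to any state in $K$, in time exactly $T_K$, by an input with values in $U$.

(iii) *Probing.* Given an input on an interval of unit length and $\kappa>0$, there is an input uniformly within $\kappa$ of it under which the output on that interval determines the initial state uniquely in $\mathsf Z$.

*Proof.* See Appendix C.

## IV. Control System Design for Flexible Tether

### A. Tracking Control

Let $T$ be as in (6) if the desired motion is regular, and let $T=1$ otherwise. Fix a start-up amplitude $\epsilon\in[0,1]$. The controller starts at a time $t_0\ge0$ and runs in consecutive cycles. A cycle that begins at time $t$ has four steps.

1. *Listen.* Apply $v_d$ on $[t,t+T]$, and let $\kappa$ be the supremum of $\|y-y_d\|$ there. In the first cycle, add $\epsilon$ to $\kappa$. If $\kappa=0$, end the cycle.
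2. *Probe.* Until $t'=t+T+1$, apply an input of Proposition 2(iii) that lies within $\min(\kappa,r)$ of $v_d$.
3. *Identify.* Find the unique state at time $t$ that explains the output on $[t,t']$, and propagate it to $t'$.
4. *Steer.* If the desired motion is regular and the propagated state is within $\delta_0$ of $z_d(t')$, apply Proposition 2(i). Otherwise, round its distance from $z_d(t')$ up to an integer $k$. Let $K$ be the closed $k$-neighborhood of the desired trajectory in $\mathsf Z$, and steer to $z_d(t'+T_K)$ by Proposition 2(ii).

All of these inputs lie in $U$. A continuous static feedback could not serve instead, because it cannot globally asymptotically stabilize an equilibrium on $\mathsf Z$ [17]. The main result is as follows.

**Proposition 3.** Consider the full model with any $n\ge1$, any desired motion, and the above controller. For each $\rho>0$ there are $C,T^*>0$, independent of $t_0$ and $\epsilon$, such that the following hold whenever $e_z(t_0)\le\rho$.

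(i) If $\epsilon>0$, then
$$
z(t)=z_d(t),\quad v(t)=v_d(t)\qquad\text{for }t\ge t_0+T^*.\tag{7}
$$

(ii) If $\epsilon>0$ and the desired motion is regular, then also
$$
e_z(t)+\|v(t)-v_d(t)\|\le C\,(e_z(t_0)+\epsilon)\qquad\text{for }t\ge t_0.\tag{8}
$$

(iii) If the desired motion is regular and identifiable, then (7) and (8) hold with $\epsilon=0$. Consequently, for every $\lambda>0$ there is $C_{\rho,\lambda}$ such that
$$
e_z(t)+\|v(t)-v_d(t)\|\le C_{\rho,\lambda}\exp(-\lambda(t-t_0))\,e_z(t_0)\qquad\text{for }t\ge t_0.\tag{9}
$$

Conversely, suppose that some deterministic causal controller that reads only $y$ achieves (9) for all $\rho,\lambda>0$ and $t_0\geq 0$. Then the desired motion is regular and identifiable.

*Proof.* See Appendix D.

The controller does not depend on $\rho$, so no initial state is excluded. The constant in (9) must depend on $\rho$, because bounded inputs reduce speeds only at a bounded rate. By (7), the tension of every link also equals its desired value after a finite time.

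### B. Disturbances and Noise

Suppose that the accelerations and the measured output are corrupted by unknown signals bounded by $d$. Modify Step 3 with a tolerance $\sigma$: among the states at time $t$ whose predicted output stays within $\sigma$ of the measurement on $[t,t']$, select one closest to $z_d(t)$. If there is none, select $z_d(t)$.

**Proposition 4.** Let the desired motion be regular, and let $\epsilon=0$. There are $C_0,C,\delta_1>0$ such that, if $C_0d\le\sigma\le\delta_1$ and $e_z(t_0)\le\delta_1$, then $e_z(t)\le C(e_z(t_0)+\sigma)$ for $t\ge t_0$, and $e_z(t)\le C\sigma$ for $t\ge t_0+2T+1$.

*Proof.* See Appendix E.

### C. Examples

**Proposition 5.**

(i) If $n=1$, every desired motion is regular and identifiable.

(ii) For any $n$, a desired motion that rests at a hanging equilibrium with constant attitude is regular. It is identifiable if $L-\|x_d\|<(1-1/\sqrt2)\min_il_i$.

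(iii) Let $n\ge 1$, let $b:[0,\infty)\to\mathsf S^2$ be Lipschitz, and let $\alpha>0$. For every sufficiently large $F$, and for $U$ large enough depending on $F$, there is a regular and identifiable desired motion along which $\|q_i(t)-b(t)\|\le\alpha$ and $|\tau_i(t)/F-1|\le\alpha$ for all $i$ and $t$.

(iv) Every solution of finite duration whose input keeps a positive margin inside $U$ is the initial part of a periodic, regular and identifiable desired motion.

*Proof.* See Appendix F.

By (i), the local tracking result of [4, Proposition 2] becomes global and finite-time for every desired motion. By (ii), the vertical equilibrium of [4] is stabilized from every initial state, for every $n$, with an arbitrarily small actuator margin and no tether sensor. By (iii), a flexible tether can follow a path such as the figure-eight of [4] to any accuracy, given enough actuation.

Neither condition in Proposition 3(iii) is automatic. Let $n=2$.

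* Suppose that $l_1=l_2$ and $u=-fe_3$ with $\mu_2g<f<\mu_1g$. The hanging equilibrium $(q_1,q_2)=(e_3,-e_3)$ is regular, but $(-e_3,e_3)$ is a twin for all times.
* Suppose that $l_1<l_2$ and $u=-\mu_1ge_3$. Put $k=\sqrt{1-l_1^2/l_2^2}$ and $\nu^2=(\mu_1-\mu_2)g/(c_2k)$. By Lemma 1,
$$
q_1=[\cos\nu t,\ \sin\nu t,\ 0]^T,\qquad q_2=-\frac{l_1}{l_2}q_1+ke_3
$$
is a solution with constant $x$. The tether whirls while the quadrotor stays still. The variation $\xi=\dot q$ is hidden, so this motion is not regular.

Proposition 3(i) still applies to both motions when their inputs are interior to $U$.

## Appendix

### A. Reduction and Linearization

*Proof of Lemma 1.* Divide (1) by $l_i$, and subtract $\mu_n\ddot x=\mu_n\sum_jl_j\ddot q_j$ from both sides:
$$
\sum_j(\mu_{\max(i,j)}-\mu_n)l_j\ddot q_j-c_i\ddot q_i=w+(\mu_i-\mu_n)ge_3-\tau_iq_i .
$$
For $i=n$ this is (3). For $i<n$ the term $j=n$ vanishes, and
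$$
\mu_i-\mu_n=\frac{m_n}2+\frac{m_i}2+\sum_{i<k<n}m_k
$$
is the coefficient $\mu_i$ of the reduced model. These steps are reversible. Given $w$, solve (3) and the reduced model, and set $u=w-\mu_n(ge_3-\ddot x)$. ∎

*Proof of Lemma 2.* (i) Suppose that a tangent vector $(\xi,\dot\xi)$ is $\varpi$-orthogonal to all tangent vectors. Testing it against $(0,\xi)$ gives $\xi=0$, since $(M_{ij})$ is positive definite. Then $q_i\cdot\dot\xi_i=0$, and testing against a tangent vector with $\xi'=\dot\xi$ gives $\dot\xi=0$.

Equation (5) follows by differentiating $\varpi$ and substituting (4). The terms in $\tau_i$ cancel, and those in $\delta\tau_i$ vanish because $\xi_i$ and $\xi'_i$ are normal to $q_i$.

If the map to the terminal variation is not onto, some nonzero terminal vector is $\varpi$-orthogonal to its range. By (5), the free variation ending at that vector satisfies $\int\xi_x\cdot\delta u\,dt=0$ for all $\delta u$. It is therefore hidden.

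(ii) Project (4), with $\delta u=0$, onto the fixed planes normal to the $q_i$. This gives an undamped linear system whose mass and stiffness matrices are symmetric and positive definite, since $\tau_i>0$. The first claim follows.

In particular, a variation that is hidden on an interval is hidden and bounded on all of $\mathbb R$. For such a variation, $\delta w=-\mu_n\ddot\xi_x=0$, so (3) gives $c_n\ddot\xi_n=\tau_n\xi_n$. As $\tau_n>0$, the only solution bounded on $\mathbb R$ is $\xi_n=0$. The remaining components form a hidden variation of the reduced model. That model is at a hanging equilibrium, because $w+(\mu_i-\mu_n)ge_3=a_i$. Induction on $n$ gives $\xi=0$. ∎

### B. Proof of Proposition 1

Let $(N_n)$ be the statement that, for all masses and lengths, every state of the $n$-link simplified model is the initial state of a solution that is nonsingular on some interval $[0,t_f]$. Statement $(N_1)$ is immediate from $\xi_x=l_1\xi_1$. Steps 1 and 2 show that $(N_n)$ implies the proposition for $n$ links. Step 3 shows that the proposition for $n-1$ links implies $(N_n)$.

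Call $p$ *admissible* if it has the properties in the proposition for some $t_f$. Admissible signals can be concatenated. Let $\varphi_p:\mathsf X\to\mathsf X$ be the diffeomorphism produced by $u_0+p$ over $[0,t_f]$, and let $\varphi^t$ be the flow with the constant force $u_0$.

*Step 1: reachable sets have interior.* Fix $\zeta_0$. By $(N_n)$ and Lemma 2(i), there are a force $u_0+p_0$ and input variations $p_1,\dots,p_{4n}$ whose terminal variations form a basis. By continuity in $L^1$, we may take every $p_j$ smooth with compact support in $(0,t_f)$.

Consider the Jacobian determinant of
$$
\theta\mapsto\varphi_{sp_0+\sum_{j\ge1}\theta_jp_j}(\zeta_0)
$$
at $\theta=0$, computed with the Liouville volume form on $\mathsf X$. It is analytic in $s\in\mathbb R$ and nonzero at $s=1$. Hence it is nonzero for some arbitrarily small $s$. By the inverse function theorem, admissible signals steer $\zeta_0$ to every point of a nonempty open set $O_0$.

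Equation (1) is invariant under time reversal. So, for any $\zeta_1$, there is also a nonempty open set $O_1$ whose points are steered to $\zeta_1$ by admissible signals.

*Step 2: reachable sets are dense.* Let $A$ be the closure of the open set $\bigcup_p\varphi_p(O_0)$, where $p$ ranges over the admissible signals. Every admissible $\varphi_p$ maps $A$ into itself. It suffices to show $A=\mathsf X$, since the union then meets $O_1$.

The flow $\varphi^t$ is Hamiltonian, and its energy has compact sublevel sets. By the Poincaré recurrence theorem, its recurrent points are dense in every open set, and hence in $A$. If $\zeta\in A$ and $\varphi^{t_k}(\zeta)\to\zeta$ with $t_k\to\infty$, then $\varphi^{-t}(\zeta)=\lim_k\varphi^{t_k-t}(\zeta)\in A$. By continuity, $\varphi^t(A)=A$ for all real $t$.

Write (1) as $\dot\zeta=Y(\zeta)+G(\zeta)(u-u_0)$. Let $h$ be a smooth function whose restriction to $A$ has a local maximum at $\zeta\in A$. The invariance just proved gives $dh(\zeta)Y(\zeta)=0$. Next, let $p$ be smooth with compact support in $(0,1)$. For small $|s|$, the point $\varphi^{-1}(\varphi_{sp}(\zeta))$ lies in $A$, and it equals $\zeta$ at $s=0$. Differentiating $h$ along this curve gives
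$$
\int_0^1dh(\zeta)\,[D\varphi^t(\zeta)]^{-1}G(\varphi^t(\zeta))\,p(t)\,dt=0 .
$$
Since $p$ is arbitrary, its coefficient vanishes on $(0,1)$. Letting $t\to0$ gives $dh(\zeta)G(\zeta)=0$.

Bony's theorem [18] states that a closed set is invariant, in both time directions, under a locally Lipschitz vector field that is orthogonal to all its exterior normals. In a chart, an exterior normal at $\zeta$ points to the center of an open ball that misses $A$ and has $\zeta$ on its boundary. Taking $h$ to be minus the squared distance to that center verifies the hypothesis for every constant force. Thus $A$ is invariant, forward and backward, under all piecewise constant forces. Being closed, it is invariant under all bounded measurable forces.

Now take $\zeta\in A$ and a nonsingular solution starting at $\zeta$. By Lemma 2(i) and the inverse function theorem, $A$ contains a neighborhood of its endpoint. By backward invariance, $A$ contains a neighborhood of $\zeta$. Hence $A$ is open, closed and nonempty. Since $\mathsf X$ is connected, $A=\mathsf X$.

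*Step 3: adding a link.* Let $n\ge2$, start from any state, and use $w$ as the input by Lemma 1. By the proposition for $n-1$ links, steer the reduced model to rest at $q_1=\dots=q_{n-1}=e_3$. It stays there under every vertical force $w$. For $w=0$ this is a hanging equilibrium, because $g>0$. Let $\Lambda\subset(0,\infty)$ be its finite set of frequencies from Lemma 2(ii).

For $w=0$, (3) says that $q_n$ moves along a great circle at a constant speed $\nu\ge0$. We can arrange that $\nu\notin\Lambda$. Indeed, if $\nu\in\Lambda$, then $\nu>0$, so we may wait until $q_n\ne\pm e_3$. Then apply a short vertical pulse $w$ of total impulse $se_3$. As its duration tends to zero, the new velocity tends to
$$
\dot q_n-\frac{s}{c_n}(I-q_nq_n^T)e_3 .
$$
The norm of this vector lies outside $\Lambda$ for a suitable $s$, so a sufficiently short pulse works.

Finally, apply $w=0$ for one unit of time, and let $\xi$ be hidden on this interval. Then $\delta w=0$. Thus $(\xi_1,\dots,\xi_{n-1})$ is a free variation of the reduced model, and $\xi_n$ is a variation of a geodesic on $\mathsf S^2$.

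The components of $\xi_n$ are combinations of $\cos\nu t$, $\sin\nu t$, $t\cos\nu t$ and $t\sin\nu t$ if $\nu>0$, and they are affine in $t$ if $\nu=0$. In either case, $(d^2/dt^2+\nu^2)^2$ annihilates $\xi_n$. This operator is injective on sums of sinusoids with frequencies in $\Lambda$. Since $\sum_{i<n}l_i\xi_i=-l_n\xi_n$, both sides must vanish. Lemma 2(ii) then gives $\xi=0$.

A free variation that vanishes on the last interval vanishes throughout. The whole solution is therefore nonsingular, which proves $(N_n)$. ∎

### C. Proof of Proposition 2

(i) All constants below are independent of $t$, because the desired motion and its input are bounded. Write $\delta R=R\hat\eta$ along the desired motion. Then
$$
\delta\Omega=\dot\eta+\Omega\times\eta,\qquad \delta M=J\,\delta\dot\Omega+\delta\Omega\times J\Omega+\Omega\times J\,\delta\Omega,
$$
$$
\delta u=-\delta f\,Re_3-fR(\eta\times e_3).
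$$
Thus any $\eta$ with zero initial data and a bounded second derivative is produced by some $\delta M$ with $\|\delta M\|_\infty\le C\|\eta\|_{W^{2,\infty}}$.

Choose a smooth cutoff $0\le\chi\le1$, supported in $(t,t+T)$, that equals one except near the endpoints. Free variations grow at a bounded rate. By (6), we can therefore fix the shape of $\chi$ so that $\int\chi\|\xi_x\|^2ds\ge\frac{c_0}2\|\xi\|_t^2$.

Given a free variation $\xi$, put
$$
\beta=R^T\xi_x,\qquad\delta f=-\chi\,\beta\cdot e_3,\qquad\eta=\chi\,\beta\times e_3 .
$$
The resulting input variation is bounded by $C\|\xi\|_t$, and the terminal attitude variation is zero. Since $f\ge r$,
$$
\xi_x\cdot\delta u=\chi\{(\beta\cdot e_3)^2+f\|\beta\times e_3\|^2\}\ge\min(1,r)\,\chi\|\xi_x\|^2 .
$$
Let $\xi'$ be the response to this $\delta u$ from zero initial data. By (5),
$$
\tfrac{c_0}{2}\min(1,r)\|\xi\|_t^2\le\varpi(\xi,\xi')|_{t+T}\le C\|\xi\|_t\|\xi'\|_{t+T}.
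$$
So the linear map from $\xi$ to the terminal value of $\xi'$, which acts between spaces of dimension $4n$, has a uniformly bounded inverse.

Any terminal attitude variation is attained with a cubic polynomial $\eta$, and its effect on the tether can be cancelled as above. Hence the linearized input-to-endpoint map of the full model has a uniformly bounded linear right inverse $P_t$.

Use normal coordinates centered at $z_d(t)$ and $z_d(t+T)$. Let $\Phi_t(z,\theta)$ be the endpoint reached from $z$ with the input $v_d+P_t\theta$. Then $\Phi_t(0,0)=0$ and $\partial_\theta\Phi_t(0,0)=I$, and the first two derivatives of $\Phi_t$ are uniformly bounded on a fixed ball. For small $z$, the map $\theta\mapsto\theta-\Phi_t(z,\theta)$ is therefore a contraction of a ball of radius $C\|z\|$. Its fixed point gives the required input.

(ii) Change $f_0$ slightly so that $f_0\ne\mu_ig$ for all $i$. Let $z_*$ be the hanging equilibrium with $R=I$, $\Omega=0$ and input $v_*=(f_0,0)$. It is regular by Lemma 2(ii).

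Any state can be steered to $z_*$ with inputs arbitrarily close to $v_*$, in three stages.

1. Apply $f=f_0$ and $M=-\alpha J\Omega/\|J\Omega\|$ with small $\alpha>0$. Then $\|J\Omega\|$ decreases at the rate $\alpha$ until $\Omega=0$.
2. Follow a smooth rest-to-rest attitude path to $R=I$, slowly enough that $M$ is small.
3. Apply Proposition 1 with $u_0=-f_0e_3$. To generate $u=u_0+p$, take $f=\|u\|$, and let $R$ be the smallest rotation from $e_3$ to $-u/\|u\|$. This rotation is a smooth function of $u$ near $u_0$. So the moment obtained from (2) is $O(\|p\|_{C^2})$, and $(R,\Omega)=(I,0)$ at both ends.

The same input takes all nearby states to within $\delta_0$ of $z_*$, and (i) completes their transfer. Finitely many such neighborhoods cover $K$. Since the system can wait at $z_*$, all states of $K$ reach $z_*$ in one common time.

The time reversal $(q,\dot q,R,\Omega)\mapsto(q,-\dot q,R,-\Omega)$ preserves the equations and the input values, and it fixes $z_*$. Applying the preceding result to the reversed set shows that $z_*$ reaches all states of $K$ in one common time. Concatenating the two transfers proves (ii).

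(iii) First, any two distinct states are separated by some input, meaning that their outputs differ at some time. By (ii), steer the first state to rest with all $q_i=-e_3$ and $R=I$, and hold it there. If the outputs never differ, the second solution has $x=-Le_3$ and $R=I$ on an interval. This forces all its links to equal $-e_3$ there. The two states then coincide, contrary to backward uniqueness.

The rest is a form of Sussmann's universal input argument [16], which we include for completeness. By approximation, the separating input may be taken piecewise constant, ending when the outputs differ. Multiply all its durations by $s$. The final output difference is analytic in $s$ and nonzero at $s=1$, so it is nonzero for some arbitrarily small $s>0$. Thus the pair can be separated by some input $v'$ within any prescribed interval. For any given input $v$, the same reasoning applies to $v+s(v'-v)$. Hence the pair can be separated within any interval by an input that stays within $\kappa$ of $v$.

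Exhaust the set of distinct pairs in $\mathsf Z\times\mathsf Z$ by compact sets $K_1\subset K_2\subset\cdots$. Divide the unit interval into consecutive intervals $I_k$ of length $2^{-k}$, and define the input on them in order. If all pairs of initial states have been separated before $I_k$, use $v$ from then on. Otherwise, select an unseparated pair $\pi_k\in K_j$ with $j$ minimal, and separate it at some time $s_k\in I_k$.

Let $h_k$ be the squared output difference at $s_k$, as an analytic function of the pair of initial states. Then
$$
h_1(\pi_k)=\dots=h_{k-1}(\pi_k)=0,\qquad h_k(\pi_k)\ne0.\tag{10}
$$
Suppose that a pair in some $K_j$ is never separated. Then all $\pi_k$ lie in $K_j$, so infinitely many lie in one closed coordinate cube. By Frisch's theorem [19], the ring of germs of real analytic functions along a closed cube is Noetherian. Hence there is $N$ such that every $h_k$ lies in the ideal generated by $h_1,\dots,h_N$ in this ring. This contradicts (10) for any $k>N$ with $\pi_k$ in the cube. ∎

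### D. Proof of Proposition 3

*Sufficiency.* Let $t_1$ be the start of the first cycle with $\kappa>0$. If $\epsilon>0$, then $t_1=t_0$. If $\epsilon=0$ and $e_z(t_0)=0$, there is no such cycle and the claims are trivial. If $\epsilon=0$ and $0<e_z(t_0)\le\rho$, the solution is a twin as long as $\kappa=0$. Identifiability then gives $t_1\le t_0+T_\rho$.

In the cycle starting at $t_1$, Step 3 returns the true state, so Step 4 ends on the desired motion. Every later cycle has $\kappa=0$ and applies $v_d$. The error at the end of the probe is bounded in terms of $\rho$, so only finitely many sets $K$ can occur in Step 4. The settling time is therefore bounded in terms of $\rho$, which proves (7).

Until $t_1+T$ the input is $v_d$, and Gronwall's inequality gives $e_z\le Ce_z(t_0)$. Hence $\kappa\le Ce_z(t_0)+\epsilon$. A second application of Gronwall's inequality gives (8) up to the end $t'$ of the probe.

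If $e_z(t')\le\delta_0$, Proposition 2(i) and Gronwall's inequality extend (8) through Step 4. Otherwise, the left side of (8) is bounded during Step 4 by a constant $C'$ that depends only on $\rho$, and $C'\le(C'/\delta_0)\,e_z(t')$. This proves (8) in both cases. For $\epsilon=0$, (7) and (8) give (9) with $C_{\rho,\lambda}=C\exp(\lambda T^*)$.

*Necessity of identifiability.* By (9), the controller applies $v_d$ when started on the desired motion. It must therefore apply $v_d$ to a twin starting at $t_0$, for as long as it remains a twin.

If $e_z(t_0)\le\rho$, then (9) with $\lambda=1$ confines this twin to a compact set that depends only on $\rho$. Let $\gamma$ be a Lipschitz constant of the dynamics on that set. Then $e_z(t)\ge\exp(-\gamma(t-t_0))\,e_z(t_0)>0$. Comparison with (9) for $\lambda=\gamma+1$ gives $t-t_0\le\log C_{\rho,\gamma+1}$.

*Necessity of regularity.* There is $\gamma\geq0$ such that every free variation satisfies $\|\xi\|_{t_0+T}\le\exp(\gamma T)\|\xi\|_{t_0}$. Fix $\rho=1$ and $\lambda=\gamma+1$. The constants below are independent of $t_0$, $T$ and $\xi$.

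Let $\xi$ be free with $\|\xi\|_{t_0}=1$. By nondegeneracy and compactness, there is a unit tangent vector $\xi^0$ at $\zeta_d(t_0)$ with $\varpi(\xi,\xi^0)\ge c>0$. Displace the initial tether state by $s\xi^0+o(s)$, keep the attitude state exact, and run the controller. By (9), $\delta u_s=(u-u_d)/s$ is bounded by a constant $C_1$ for small $s>0$.

On a fixed interval $[t_0,t_0+T]$ we have $\zeta-\zeta_d=s(\xi',\dot\xi')+o(s)$, where $\xi'$ solves (4) from $\xi^0$ with input $\delta u_s$. By (9) again, $\|\xi'\|_{t_0+T}\le C_2\exp(-\lambda T)+o(1)$. Integrating (5) and letting $s\to0$ gives
$$
c\le C_3\exp(-T)+C_1\int_{t_0}^{t_0+T}\|\xi_x\|\,dt .
$$
Choose $T$ with $C_3\exp(-T)\le c/2$. The Cauchy–Schwarz inequality gives (6). ∎

### E. Proof of Proposition 4

Let $H_t(z)$ be the undisturbed output on $[t,t+T]$ from the state $z$ under the input $v_d$. We first show that
$$
\|z-z'\|\le C\|H_t(z)-H_t(z')\|_\infty\tag{11}
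$$
on a ball around $z_d(t)$ whose radius is independent of $t$.

Consider a variation with $\delta v=0$. Its attitude part $\eta$ solves a second-order linear equation with bounded coefficients. Taylor's formula on a short fixed interval therefore gives $\|\eta(t)\|+\|\dot\eta(t)\|\le C\|\eta\|_\infty$. Since $\|\delta u\|\le C\|\eta\|$, the tether part differs by $O(\|\eta\|_\infty)$ from the free variation with the same initial data. By (6), $\|\xi\|_t\le C(\|\xi_x\|_\infty+\|\eta\|_\infty)$. Thus $DH_t(z_d(t))$ is uniformly bounded below. The second derivative of $H_t$ is uniformly bounded nearby, so (11) follows.

Now consider a cycle starting at $t$, with $e_z(t)$ and $\sigma$ small. By Gronwall's inequality, the measurement on $[t,t']$ is within $C_0d$ of the undisturbed prediction from the true state, for a fixed $C_0\ge1$. Hence $\kappa\le C(e_z(t)+\sigma)$.

If $\kappa=0$, (11) gives $e_z\le C\sigma$ throughout the cycle. If $\kappa>0$, the true state passes the test of Step 3, so the selected state is at least as close to $z_d(t)$. Their predicted outputs differ by at most $2\sigma$, so by (11) the two states differ by at most $C\sigma$. The propagated estimate is within $C(e_z(t)+\sigma)\le\delta_0$ of $z_d(t')$, and local steering takes it exactly to the desired motion.

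In both cases the cycle lasts at most $2T+1$. The true error is at most $C(e_z(t)+\sigma)$ during the cycle and at most $C\sigma$ at its end. For small $\delta_1$, the argument applies to every cycle by induction. ∎

### F. Proof of Proposition 5

(i) For $n=1$, the output on an interval determines the state, so there are no twins. A free variation satisfies
$$
\xi_1(t+s)=\xi_1(t)+s\dot\xi_1(t)+O(s^2)\|\xi\|_t .
$$
Over $0\le s\le T\le1$, the $L^2$ norm of the affine part is at least $cT^{3/2}\|\xi\|_t$. That of the remainder is $O(T^{5/2})\|\xi\|_t$. Hence (6) holds for small $T$.

(ii) Regularity follows from Lemma 2(ii) and time invariance. For identifiability, consider a solution with the desired input and output on an interval. Its force $u$ is constant, so by analyticity $x=x_d$ on all of $\mathbb R$.

Put $b=x_d/\|x_d\|$. Since $\sum_il_i(1-b\cdot q_i)=L-\|x_d\|$, each $q_i$ makes an angle less than $\pi/4$ with $b$. The same holds at the equilibrium, so $a_i\cdot q_i>0$ at all times.

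Here $w=a_n$, and (3) gives $\tau_n=\psi-c_n\|\dot q_n\|^2$, where $\psi=a_n\cdot q_n>0$. Therefore
$$
c_n\ddot\psi=\psi^2-\|a_n\|^2-c_n\|\dot q_n\|^2\psi\le0 .
$$
A bounded concave function on $\mathbb R$ is constant. So the right side vanishes, and $q_n=a_n/\|a_n\|$. The tip of the reduced model is then stationary, and the argument repeats for $q_{n-1},\dots,q_1$. Thus there are no twins.

For (iii) and (iv) we use the following observation. Suppose that at a time $t_*$ the desired tether is straight and at rest, along a unit vector $b$. Then there is no twin on an interval of positive length containing $t_*$. Indeed, a solution with the desired output satisfies
$$
\tfrac12\sum_il_i\|q_i(t)-b\|^2=L-b\cdot x_d(t)=o((t-t_*)^2).
$$
So it also has $q_i(t_*)=b$ and $\dot q_i(t_*)=0$, and it coincides with $z_d$ by uniqueness.

(iii) Use the scaled time $s=\sqrt F\,t$. Equation (1) keeps its form, with $u,g,\tau_i$ replaced by $u/F,g/F,\tau_i/F$. The directions $b_k=b(k/\sqrt F)$ satisfy $\|b_{k+1}-b_k\|=O(F^{-1/2})$.

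With zero gravity and a constant unit force $b'$, the straight tether at rest along $b'$ is a hanging equilibrium. By Lemma 2, there are smooth input variations $p_1,\dots,p_{4n}$, compactly supported in $(0,1)$, whose terminal variations form a basis. Let $\chi$ be a smooth step from $0$ to $1$ that is constant near both ends of $[0,1]$. For $b_k$ near $b'$, consider the scaled force
$$
b_k+\chi(s)(b_{k+1}-b_k)+\sum_j\theta_jp_j(s),\qquad0\le s\le1 .
$$
Apply the implicit function theorem with parameters $(b_k,b_{k+1},g/F)$ near $(b',b',0)$. It gives $\theta$ for which this force steers the straight rest state along $b_k$ to the one along $b_{k+1}$. By a finite cover of $\mathsf S^2$, $\theta\to0$ as $F\to\infty$, uniformly in $k$.

Concatenate these transfers. The estimates on $q_i$ and $\tau_i$ follow by continuity. The force stays away from zero and has two bounded derivatives. Set $b_3=-u/\|u\|$, and transport the attitude by $\dot R=(b_3\times\dot b_3)^\wedge R$ with $R(0)e_3=b_3(0)$. This gives a solution of the full model with bounded $\Omega$ and $M$.

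On each scaled unit interval, the quadratic form in (6) is close to that of the zero-gravity equilibrium, which is positive definite uniformly in $b'$. Every window of scaled length two contains such an interval, so Gronwall's inequality gives regularity. Identifiability follows from the observation above.

(iv) Apply Proposition 2(ii) with $U$ replaced by a small closed ball around $v_*$ in the interior of $U$. Continue the given solution to $z_*$, wait there for one unit of time, steer to a straight rest state, and return to the initial state. Repeat this periodically.

Every window of two periods contains a full stay at $z_*$, so Lemma 2(ii) and Gronwall's inequality give (6). It also contains a straight rest state, which excludes twins. ∎
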